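# Sharp asymptotic limits on the type I error of randomization tests after a preliminary test of covariate balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of randomized trials often adjust for covariates only when a balance test rejects. Zhao and Ding (2023) showed that the studentized Fisher randomization test of this procedure can be invalid for the null hypothesis of zero average effect. How large can its type I error rate be? We answer this question in large samples with a fixed number $J$ of covariates, taking the worst case over populations and allocation ratios. For the Mahalanobis balance test, we find the exact size for every $J$ and every threshold. At nominal level $\alpha$, its maximum is $\sqrt\alpha$ with the fully interacted regression and $2\sqrt\alpha-\alpha$ with the analysis of covariance. When $J$ uncorrelated covariates are tested and selected separately, the maxima over the threshold are $\alpha^{1/(J+1)}$ and $1-\{1-\alpha^{1/(J+1)}\}^{J+1}$. Our extremal examples have very unequal arms. With the Mahalanobis test, validity holds if and only if the arms are asymptotically equal. Finally, we show that the prepivoting correction proposed for the analysis of covariance is valid at all levels if and only if $J\ge3$, contrary to a theorem stated for all $J$. Its size is always at most $2\alpha$, and the factor two cannot be lowered in general.

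## 1. Introduction

### 1.1 Randomization tests after a balance test

A preliminary test of covariate balance lets the realized allocation choose the regression specification. Statisticians have long objected to this practice, with supporting calculations mostly in parametric models (Permutt 1990; Mutz et al. 2019). The Fisher randomization test (FRT) appears to meet the objection. If the whole procedure is repeated for every permuted allocation, the $p$-value is exact under the sharp null hypothesis that the treatment affects no unit (Edwards 1999).

Trials usually concern the weak null hypothesis of zero average effect. With a fixed specification, studentization makes the FRT asymptotically valid for this hypothesis too (Wu and Ding 2021; Zhao and Ding 2021). For the difference in means, the guarantee fails under rerandomization (Zhao and Ding 2021; Cohen and Fogarty 2022). Zhao and Ding (2023, Theorems 3 and 6), hereafter ZD, found that it also fails after a preliminary test. They derived the limit distributions, illustrated the failure by simulation, and proposed prepivoting as a remedy. They did not bound the error rate, and they left variable selection by balance tests for future work.

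Other results address neighboring questions. Kabaila and Farchione (2010) studied minimum coverage after a preliminary $F$ test in the normal linear model. Sudijono et al. (2026) proved finite-sample guarantees for unadjusted FRTs under the weak null with binary outcomes. Zhao and Johansson (2026) studied FRTs that condition on balance, with size evaluated under the sharp null. To our knowledge, the size under the weak null of an FRT that includes a balance test has not been determined.

### 1.2 Our contributions

First, we find the exact asymptotic size of the studentized FRTs of ZD, over all populations and allocation ratios. A nominal 5% test can have size 22% with the interacted regression and 40% with the analysis of covariance. No rule for choosing between the same two statistics can exceed the second figure, even a rule that uses the outcomes. We also show that equal allocation, and no other, ensures validity.

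Second, we find the exact size of the FRT that conditions on the result of the balance test. It stays bounded away from zero as the nominal level tends to zero.

Third, we find the maximal size under variable selection with uncorrelated covariates. The procedure chooses among $2^J$ specifications, yet the answer is governed by the $(J+1)$th root of $\alpha$.

Fourth, we settle when the prepivoted tests of ZD are valid. Their Theorem S3 asserts validity for every $J$. For the analysis of covariance, we prove the assertion when $J\ge3$ and give counterexamples when $J\le2$.

All proofs are in the Supplementary Material. They start from the Gaussian limits used by ZD.

### 1.3 Notation and definitions

Let $[J]=\{1,\dots,J\}$. For $S\subseteq[J]$, write $v_S$ for the corresponding subvector of $v$, and let $\|v\|$ be the Euclidean norm. Let $\epsilon\sim\mathcal N(0,1)$ and $D\sim\mathcal N(0,I_J)$ be independent. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $G(t)=\mathbb P(|\epsilon|>t)$. A random variable is *symmetric unimodal* if it has an even density that is nonincreasing on $[0,\infty)$. Throughout, $\alpha\in(0,1)$.

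## 2. Basic setting

### 2.1 Potential outcomes and regression estimators

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and centered covariates $x_i\in\mathbb R^J$. The allocation $Z\in\{0,1\}^N$ is uniform over all vectors that assign a fraction $e_1$ of the units to treatment and $e_0=1-e_1$ to control. We observe $Y_i=Y_i(Z_i)$. The weak null states that $\tau=N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$ is zero.

For $S\subseteq[J]$, let $\hat\tau_{\mathrm F,S}$ be the coefficient of $Z_i$ in the least squares fit of $Y_i$ on $(1,Z_i,x_{i,S})$. This is Fisher's analysis of covariance. Let $\hat\tau_{\mathrm L,S}$ be the coefficient when $Z_ix_{i,S}$ is added, as in Lin (2013). For $*\in\{\mathrm F,\mathrm L\}$, let $\widehat{\mathrm{se}}_{*,S}$ be the Eicker–Huber–White standard error. When $S=\emptyset$, both estimators equal the difference in means.

**Condition 1.** As $N\to\infty$ with $J$ fixed:

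1. $e_1$ has a limit in $(0,1)$;
2. the first two finite population moments of $(Y_i(0),Y_i(1),x_i)$ converge, the limiting covariance of $x_i$ is nonsingular, and the fourth moments are bounded;
3. $\tau=0$ for every $N$, and $\sqrt N\hat\tau_{\mathrm L,[J]}$ has positive asymptotic variance.

We use $e_0$ and $e_1$ for their limits as well.

### 2.2 Two preliminary-test procedures

Let $\hat\tau_x$ be the difference in covariate means, and let $M=\hat\tau_x^{\mathsf T}\operatorname{cov}(\hat\tau_x)^{-1}\hat\tau_x$. We consider two ways to choose the adjustment set $\hat S$.

The *Mahalanobis procedure* fixes $a\in(0,\infty)$. It sets $\hat S=\emptyset$ if $M<a$ and $\hat S=[J]$ otherwise. Its balance test has asymptotic level $\beta=\mathbb P(\|D\|^2\ge a)$.

The *variable-selection procedure* fixes $\beta\in(0,1)$. It puts $j$ in $\hat S$ when the two-sample $t$-statistic of covariate $j$ is at least $G^{-1}(\beta)$ in absolute value.

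### 2.3 The randomization test and its size

The test statistic is $|\hat\tau_{*,\hat S}|/\widehat{\mathrm{se}}_{*,\hat S}$. The FRT holds the observed outcomes fixed and recomputes both $\hat S$ and the statistic for every allocation. Its $p$-value $p$ is the fraction of allocations whose statistic is at least the observed one. Any convention may be used for singular fits, whose probability tends to zero.

Define the *size* by
$$
\operatorname{Size}_*=\sup\ \limsup_{N\to\infty}\mathbb P(p\le\alpha).
$$
The supremum is over sequences satisfying Condition 1, with $J$ and $\beta$ fixed. Unless stated otherwise, it ranges over all limiting allocation ratios, as does the definition of validity in ZD (Definition S3).

## 3. Size under the Mahalanobis procedure

### 3.1 The exact size

Let
$$
H(t)=\mathbb P(|D_1|>t,\ \|D\|^2<a),
$$
and let $t_0>0$ be the unique solution of $H(t_0)+\beta G(t_0)=\alpha$.

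**Theorem 1.** For the Mahalanobis procedure,
$$
\operatorname{Size}_{\mathrm L}=G(t_0),\qquad \operatorname{Size}_{\mathrm F}=2G(t_0)-\alpha .
$$
Moreover,
$$
G(t_0)\le\min\left\{\frac\alpha\beta,\ \frac{\alpha+\beta}{1+\beta}\right\}\le\sqrt\alpha .
$$
The first inequality is an equality when $J=1$, and the second when $\beta=\sqrt\alpha$. The maximal sizes over $(J,a)$ are therefore $\sqrt\alpha$ and $2\sqrt\alpha-\alpha$.

An example with one covariate explains the square root. Let few units be treated, let $Y_i(0)=x_i$, and let $Y_i(1)$ be small noise unrelated to $x_i$. With the interacted regression, the observed $t$-statistic is nearly standard normal, so its absolute value exceeds $\sqrt a$ with probability $\beta$.

The observed outcome vector, however, is almost the covariate itself. Under permutation, the unadjusted statistic then coincides with the balance statistic, and it is used only when it is below $\sqrt a$. A permuted statistic can exceed $\sqrt a$ only if the balance test rejects and the adjusted statistic is also large. This has probability $\beta^2$, so a test of nominal level $\beta^2$ rejects with probability $\beta$. The second population in ZD (Section 7.3) has a milder form of this structure.

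The balance test does not look at outcomes. The next result shows that this gives the analysis of covariance no protection in the worst case.

**Proposition 1.** Let $\hat S\in\{\emptyset,[J]\}$ be chosen by any rule based on the allocation, covariates and outcomes. Then $\operatorname{Size}_*\le2\sqrt\alpha-\alpha$ for $*=\mathrm F,\mathrm L$.

### 3.2 The role of the allocation ratio

Let $\operatorname{Size}_*(e_1)$ denote the size with the limiting treated fraction fixed. Put $R=1+(e_0-e_1)^2/(e_0e_1)$.

**Theorem 2.** For the Mahalanobis procedure with any $(J,a,\alpha)$ and $*=\mathrm F,\mathrm L$, we have $\operatorname{Size}_*(e_1)\le\alpha$ if and only if $e_1=1/2$. In addition,
$$
\operatorname{Size}_{\mathrm L}(e_1)\le\alpha+\frac{R-1}{2\pi\sqrt R}\exp(-t_0^2/2).
$$

The failure found by ZD thus requires unequal arms. For the interacted regression, the excess is at most quadratic in $e_0-e_1$ near equal allocation. With 2:1 allocation and $\alpha=\beta=0.05$, its size is below $0.067$ for every $J$.

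## 4. Conditioning on the result of the balance test

The conditional FRT of ZD computes $p$ using only the allocations with the same balance status as the observed one. Let $\operatorname{Size}^{\mathrm c}_*$ be its size, with the rejection probability still taken over all allocations. Let $t_1\in(0,\sqrt a)$ solve $H(t_1)=\alpha(1-\beta)$.

**Theorem 3.** For the Mahalanobis procedure,
$$
\operatorname{Size}^{\mathrm c}_{\mathrm L}=(1-\beta)G(t_1)+\alpha\beta,\qquad
\operatorname{Size}^{\mathrm c}_{\mathrm F}=(1-\beta)G(t_1)+\alpha-H\{G^{-1}(\alpha)\}.
$$
Both exceed $(1-\beta)G(\sqrt a)$ for every $\alpha$. Moreover,
$$
\operatorname{Size}^{\mathrm c}_{\mathrm L}\le\alpha+(1-\alpha)\beta(1-\beta),
$$
with equality when $J=1$.

By Theorem 1, lowering the nominal level can repair the unconditional test. For the conditional test this works only up to a floor. With $J=1$ and $\beta=1/2$, its size exceeds $1/4$ at every nominal level. Table 1 evaluates the formulas.

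**Table 1.** Exact sizes for $J=1$ and $\alpha=0.05$.

| $\beta$ | $\operatorname{Size}_{\mathrm L}$ | $\operatorname{Size}_{\mathrm F}$ | $\operatorname{Size}^{\mathrm c}_{\mathrm L}$ | $\operatorname{Size}^{\mathrm c}_{\mathrm F}$ |
|---|---|---|---|---|
| 0.05 | 0.0952 | 0.1405 | 0.0951 | 0.1426 |
| 0.10 | 0.1364 | 0.2227 | 0.1355 | 0.1805 |
| 0.20 | 0.2083 | 0.3667 | 0.2020 | 0.2420 |
| 0.50 | 0.1000 | 0.1500 | 0.2875 | 0.3125 |

## 5. Size under variable selection

In this section, the supremum defining size is restricted to populations whose limiting covariate covariance is diagonal. Let $\zeta=\alpha^{1/(J+1)}$, and let $\ell\in(0,1)$ solve
$$
(\ell-\beta)_+(1+\beta+\dots+\beta^{J-1})+\beta^J\ell=\alpha .
$$

**Theorem 4.** For the variable-selection procedure with asymptotically uncorrelated covariates:

1. $\ell\le\operatorname{Size}_{\mathrm L}\le\min(\zeta,\alpha/\beta^J)$, and the two bounds coincide when $\beta\ge\zeta$;
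2. $\operatorname{Size}_{\mathrm F}\le1-(1-\zeta)^{J+1}$ for every $\beta$, and $\operatorname{Size}_{\mathrm F}\ge1-(1-\ell)(1-\beta)^J$ when $\beta\le\zeta$.

Consequently,
$$
\max_\beta\operatorname{Size}_{\mathrm L}=\alpha^{1/(J+1)},\qquad
\max_\beta\operatorname{Size}_{\mathrm F}=1-\{1-\alpha^{1/(J+1)}\}^{J+1},
$$
and both maxima occur at $\beta=\zeta$.

At $\alpha=0.05$, the maxima are $0.368$ and $0.748$ with two covariates, and $0.607$ and $0.996$ with five. These values use liberal balance tests. The analysis of covariance also fails badly at the conventional threshold: with $\alpha=\beta=0.05$ and ten covariates, its size exceeds $0.45$.

## 6. Prepivoting

We return to the Mahalanobis procedure. Let $\mathcal L$ and $\mathcal L'$ have the laws of $D_1$ given $\|D\|^2<a$ and given $\|D\|^2\ge a$, respectively, and be independent of $\epsilon$. Put
$$
Q(x,y;t)=\mathbb P(|x\epsilon+y\mathcal L|>t),\qquad Q'(x,y;t)=\mathbb P(|x\epsilon+y\mathcal L'|>t).
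$$
Let $\hat V_{\mathrm N}=Ne_0e_1\widehat{\mathrm{se}}^2_{*,\emptyset}$ and $\hat V_*=Ne_0e_1\widehat{\mathrm{se}}^2_{*,[J]}$. ZD (Section S3.2) estimate the tail function of a base statistic $B$ by
$$
\hat K(t)=(1-\beta)\,Q\big(\hat V_{\mathrm L}^{1/2},(\hat V_{\mathrm N}-\hat V_{\mathrm L})_+^{1/2};t\hat k_{\mathrm N}\big)
+\beta\,Q'\big(\hat V_{\mathrm L}^{1/2},(\hat V_*-\hat V_{\mathrm L})_+^{1/2};t\hat k_*\big).
$$
We have inserted positive parts so that $\hat K$ is always defined. There are two versions:

- the unstudentized version has $B=(Ne_0e_1)^{1/2}|\hat\tau_{*,\hat S}|$ and $\hat k_{\mathrm N}=\hat k_*=1$;
- the studentized version has $B=|\hat\tau_{*,\hat S}|/\widehat{\mathrm{se}}_{*,\hat S}$, $\hat k_{\mathrm N}=\hat V_{\mathrm N}^{1/2}$ and $\hat k_*=\hat V_*^{1/2}$.

The prepivoted test is the unconditional FRT with statistic $1-\hat K(B)$. Denote its size by $\operatorname{Size}^{\mathrm p}_*$.

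**Theorem 5.** The following hold for both versions.

1. $\operatorname{Size}^{\mathrm p}_{\mathrm L}\le\alpha$ for every $J$, and $\operatorname{Size}^{\mathrm p}_{\mathrm F}\le\alpha$ for $J\ge3$.
2. If $J\in\{1,2\}$, then for every $a$ there is a level $\alpha$ with $\operatorname{Size}^{\mathrm p}_{\mathrm F}>\alpha$.
3. $\operatorname{Size}^{\mathrm p}_{\mathrm F}\le2\alpha$ for every $(J,a,\alpha)$.

For the unstudentized version with $J=1$, the supremum of $\operatorname{Size}^{\mathrm p}_{\mathrm F}/\alpha$ over $(a,\alpha)$ equals $2$, and $\operatorname{Size}^{\mathrm p}_{\mathrm F}\ge0.06$ when $\alpha=0.05$ and $\beta=0.06$.

Part 2 contradicts Theorem S3 of ZD, which they deduce from Cohen and Fogarty (2022, Theorem 1). The latter theorem is unaffected. It assumes a quasi-convex statistic and a convex balance region, whereas the region $\{M\ge a\}$ is not convex.

The reason for the dichotomy is geometric. A conservative variance estimate adds Gaussian noise to the estimated distribution. Such noise enlarges all two-sided tails of a symmetric unimodal law, but it can move mass toward the center of a bimodal law. The variable $\mathcal L'$ is unimodal exactly when $J\ge3$.

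## 7. Discussion

Studentization after a Mahalanobis test retains a weak guarantee, of order $\sqrt\alpha$, which cannot be improved without restricting the design or the balance test. Variable selection weakens it further. Equal allocation removes the problem for the Mahalanobis procedure, as does prepivoting with the interacted regression.

The results have three limits. They let $N\to\infty$ before taking the worst case, and the extremal examples need very unequal arms, so they do not describe a typical trial. The upper bounds in Theorem 4 assume uncorrelated covariates. Finally, we have not found the exact size at a fixed unequal allocation, or at every threshold under variable selection.

# Supplementary Material

Section S1 gives the limit distributions and the extremal populations. Section S2 gives the probability inequalities. Sections S3–S5 prove the results in the main text.

## S1. Notation, limit distributions and examples

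### S1.1 Limit distributions

We may take the limiting covariance of $x_i$ to be $I_J$. Indeed, the Mahalanobis procedure is invariant under nonsingular linear maps of the covariates, and variable selection is invariant under rescaling.

Let $\gamma_z$ be the limiting slope in the population regression of $Y_i(z)$ on $(1,x_i)$. Let $r_z$ be the residual, with limiting variance $\nu_z^2$. With all variances understood as finite population limits, define
$$
\Delta=e_0-e_1,\quad \delta=\gamma_1-\gamma_0,\quad b=e_0\gamma_1+e_1\gamma_0,\quad g=e_0\gamma_0+e_1\gamma_1=b-\Delta\delta,
$$
$$
\sigma^2=\operatorname{var}(e_0r_1+e_1r_0),\quad \omega^2=e_0e_1\operatorname{var}(r_1-r_0),\quad
\tilde\sigma^2=e_0\nu_0^2+e_1\nu_1^2+e_0e_1\|\delta\|^2 .
$$
The positivity requirement in Condition 1 says that $\sigma>0$, which implies $\tilde\sigma>0$. For $S\subseteq[J]$, put
$$
\begin{aligned}
A_{\mathrm L,S}&=\sigma\epsilon+b_{S^c}^{\mathsf T}D_{S^c}, &
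V_{\mathrm L,S}&=\sigma^2+\omega^2+\|b_{S^c}\|^2+e_0e_1\|\delta_{S^c}\|^2,\\
A_{\mathrm F,S}&=A_{\mathrm L,S}+\Delta\,\delta_S^{\mathsf T}D_S, &
V_{\mathrm F,S}&=V_{\mathrm L,S}+(\Delta^2+e_0e_1)\|\delta_S\|^2,
\end{aligned}
$$
and
$$
T_{*,S}=\frac{A_{*,S}}{V_{*,S}^{1/2}},\qquad
\tilde T_S=\frac{\tilde\sigma\epsilon+g_{S^c}^{\mathsf T}D_{S^c}}{(\tilde\sigma^2+\|g_{S^c}\|^2)^{1/2}} .
$$
Each $T_{*,S}$ is centered normal with variance in $(0,1]$, and each $\tilde T_S$ is standard normal.

Let $S(D)$ be the set selected when $M$ is replaced by $\|D\|^2$ and the covariate $t$-statistics by $D_1,\dots,D_J$. Define
$$
F_*(t)=\mathbb P(|T_{*,S(D)}|>t),\qquad \tilde F(t)=\mathbb P(|\tilde T_{S(D)}|>t).
$$
Conditioning on $D$ shows that both functions are continuous and strictly decreasing on $[0,\infty)$. The next lemma is the version of ZD (Propositions S1–S4) for general $S$.

**Lemma S1.** Assume Condition 1.

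1. Jointly over $(*,S)$, $(Ne_0e_1)^{1/2}(\hat\tau_{*,S},\hat\tau_x)$ converges in law to $(A_{*,S},D)$, and $Ne_0e_1\widehat{\mathrm{se}}_{*,S}^2\to V_{*,S}$ in probability.
2. The same limits hold for the randomization distribution, in probability, with $(\sigma,b,\omega,\delta)$ replaced by $(\tilde\sigma,g,0,0)$.
3. For the two procedures of Section 2.2, $\mathbb P(p\le\alpha)\to F_*(\tilde t)$, where $\tilde F(\tilde t)=\alpha$. For the conditional FRT, the same holds given each balance status, with both tail functions conditioned on that status.

*Proof.* We use three known facts (Lin 2013; Li and Ding 2017; Zhao and Ding 2021, Proposition 1; ZD, Lemma S1).

- The difference in means $\hat\tau$ satisfies $(Ne_0e_1)^{1/2}(\hat\tau,\hat\tau_x)\rightsquigarrow(\sigma\epsilon+b^{\mathsf T}D,D)$.
- We have $\hat\tau_{*,S}=\hat\tau-\hat\gamma_{*,S}^{\mathsf T}\hat\tau_{x,S}$, where $\hat\gamma_{\mathrm L,S}\to b_S$ and $\hat\gamma_{\mathrm F,S}\to g_S$ in probability.
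- The limit of $Ne_0e_1\widehat{\mathrm{se}}_{*,S}^2$ is $e_0$ times the variance of the treatment residuals plus $e_1$ times that of the control residuals, both from the limiting fit.

For $*=\mathrm L$, the residual in arm $z$ is $r_z+\gamma_{z,S^c}^{\mathsf T}x_{S^c}$. For $*=\mathrm F$, add $e_0\delta_S^{\mathsf T}x_S$ in arm 1 and $-e_1\delta_S^{\mathsf T}x_S$ in arm 0. Part 1 now follows from
$$
e_0y_1^2+e_1y_0^2=(e_0y_1+e_1y_0)^2+e_0e_1(y_1-y_0)^2,\qquad e_0^3+e_1^3=\Delta^2+e_0e_1 .
$$

The randomization distribution is the sampling distribution for the population in which both potential outcomes equal $Y_i$. This population has bounded fourth moments. Its first two moments converge in probability by Chebyshev's inequality. Since $\tau=0$, its limiting slope is $g$ and its limiting residual variance is $\tilde\sigma^2$. Every subsequence has a further subsequence along which these moments converge almost surely. Applying part 1 along it proves part 2.

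The map $S(\cdot)$ is locally constant outside a null set, and the covariate $t$-statistics equal $(Ne_0e_1)^{1/2}\hat\tau_x+o_{\mathbb P}(1)$. Hence the sampling and randomization tail functions converge to $F_*$ and $\tilde F$. The convergence is uniform because the limits are continuous. Thus $p$ equals $\tilde F$ evaluated at the observed statistic, up to $o_{\mathbb P}(1)$, and part 3 follows. The same argument applies within each balance status. ∎

The weights $e_0$ and $e_1$ trade places between $b$ and $g$. This is the familiar exchange of weights in two-sample permutation tests (Romano 1990), and our examples exploit it.

### S1.2 Extremal populations

Let $(x_i,u_i)$ run through $\{-1,1\}^{J+1}$ exactly $\lfloor N/2^{J+1}\rfloor$ times, and set $(x_i,u_i)=0$ for the remaining units. Put
$$
Y_i(z)=\gamma_z^{\mathsf T}x_i+\lambda_zu_i. \tag{S1}
$$
For any $e_1\in(0,1)$, this sequence satisfies Condition 1 provided $\sigma=|e_0\lambda_1+e_1\lambda_0|>0$. It is bounded, and it satisfies the regularity conditions of ZD as well.

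For $\eta\in(0,1)$, let $\mathcal P_\eta$ be the case
$$
e_1=\eta^{2J+2},\qquad Y_i(1)=\eta^Ju_i,\qquad Y_i(0)=\sum_{j=1}^J\eta^{j-1}x_{ij}.
$$

**Lemma S2.** Under $\mathcal P_\eta$, as $\eta\to0$, the following limits hold pointwise in $(\epsilon,D)$:
$$
T_{\mathrm L,S}\to\epsilon,\qquad
T_{\mathrm F,S}\to\begin{cases}\epsilon,&S=\emptyset,\\-D_{\min S},&S\ne\emptyset,\end{cases}\qquad
\tilde T_S\to\begin{cases}\epsilon,&S=[J],\\ D_{\min S^c},&S\ne[J].\end{cases}
$$

*Proof.* We have $\sigma=e_0\eta^J$, $\delta_j=-\eta^{j-1}$, $g_j=e_0\eta^{j-1}$ and $\Delta\to1$. The quantities $\|b\|$, $\omega$, $\tilde\sigma$ and $(e_0e_1)^{1/2}\|\delta\|$ are all $O(\eta^{J+1})$. In each ratio, the term with the lowest power of $\eta$ gives the stated limit. ∎

The limits have continuous laws, so the tail functions converge uniformly, both overall and given each balance status. The critical values converge too, because each limiting randomization tail used below is strictly decreasing wherever it lies in $(0,1)$. The rejection probability computed from these limits is therefore a lower bound on the size.

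## S2. Lemmas

We use four published results.

- **Šidák (1967).** For centered jointly normal $W_1,\dots,W_m$, we have $\mathbb P(|W_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|W_i|\le c_i)$.
- **Anderson (1955).** If $X$ is symmetric unimodal, then $\mathbb P(|X+y|>t)$ is nondecreasing in $|y|$.
- **Plackett (1954).** The derivative of the standard bivariate normal distribution function with respect to the correlation is the bivariate density.
- **Keller and Klein (2022).** If $\xi_i$ are independent uniform signs and $\sum_iw_i^2\le1$, then $\mathbb P(|\sum_iw_i\xi_i|\le1)\ge1/2$.

For $\theta\in[0,\pi/2]$ and $t>0$, define
$$
\Psi(\theta,t)=\mathbb P(|\epsilon\sin\theta+D_1\cos\theta|>t,\ \|D\|^2<a).
$$
Monotonicity in $\theta$ is known from the theory of rerandomization (Li et al. 2018). We need a quantitative form.

**Lemma S3.** On $(0,\pi/2)\times(0,\infty)$, the derivative $\partial_\theta\Psi$ is continuous and satisfies $0<\partial_\theta\Psi\le\pi^{-1}\exp(-t^2/2)$. Hence
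$$
H(t)\le\Psi(\theta,t)\le(1-\beta)G(t).
$$
Moreover, every linear form $W$ in $(\epsilon,D)$ with variance in $(0,1]$ satisfies
$$
\mathbb P(|W|>t,\|D\|^2<a)\le(1-\beta)G(t),\qquad
\mathbb P(|W|>t,\|D\|^2\ge a)\le G(t)-H(t). \tag{S2}
$$

*Proof.* Given $D_2,\dots,D_J$, the event $\|D\|^2<a$ is $|D_1|<y$, where $y=(a-\sum_{j\ge2}D_j^2)_+^{1/2}$. By Plackett's identity with correlation $\cos\theta$, the conditional probability has derivative
$$
\frac{\exp(-t^2/2)}{\pi}\left[\exp\left\{-\frac{(y-t\cos\theta)^2}{2\sin^2\theta}\right\}-\exp\left\{-\frac{(y+t\cos\theta)^2}{2\sin^2\theta}\right\}\right].
$$
The bracket lies in $[0,1]$ and is positive when $y>0$. Taking expectations proves the claims about the derivative. The endpoint values of $\Psi$ are $H(t)$ and $(1-\beta)G(t)$.

For (S2), rescale $W$ to have variance one, which can only increase both probabilities. By rotational invariance, they then equal $\Psi(\theta,t)$ and $G(t)-\Psi(\theta,t)$ for some $\theta$. ∎

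**Lemma S4.** Let $X_1,\dots,X_n$ be independent and symmetric unimodal, and let $\|w\|=1$. For $t>0$,
$$
\mathbb P(|w^{\mathsf T}X|>t)\ge\prod_{j=1}^n\mathbb P(|X_j|>t).
$$

*Proof.* By symmetry we may take all $w_j\ge0$, so that $\sum_jw_j\ge1$. Almost every point of $\mathbb R^n$ has a unique representation $x_j=t+\xi_jv_j$ with $v\in(0,\infty)^n$ and $\xi\in\{-1,1\}^n$. At this point,
$$
w^{\mathsf T}x\ge t+\sum_jw_j\xi_jv_j .
$$
For almost every $v$, the last sum is positive for exactly $2^{n-1}$ sign vectors. Since $|x_j|\le t+v_j$, the joint density at $x$ is at least its value at $(t+v_1,\dots,t+v_n)$. Integrating over $v$ gives
$$
\mathbb P(w^{\mathsf T}X>t)\ge2^{n-1}\prod_j\mathbb P(X_j>t).
$$
Doubling both sides proves the lemma. ∎

## S3. Proof of the results on the Mahalanobis procedure

Define $\tilde\theta\in(0,\pi/2]$ by $\tan\tilde\theta=\tilde\sigma/\|g\|$. Since $\tilde T_{[J]}=\epsilon$,
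$$
\tilde F(t)=\Psi(\tilde\theta,t)+\beta G(t). \tag{S3}
$$

*Proof of Theorem 1.* Lemma S3 and (S3) give $\tilde F\ge H+\beta G$, so $\tilde t\ge t_0$. The variable $T_{\mathrm L,[J]}$ is independent of $D$ and has variance at most one. Together with (S2), this yields
$$
F_{\mathrm L}\le G,\qquad F_{\mathrm F}\le(1-\beta)G+G-H=2G-(H+\beta G).
$$
Therefore $F_{\mathrm L}(\tilde t)\le F_{\mathrm L}(t_0)\le G(t_0)$, and likewise $F_{\mathrm F}(\tilde t)\le2G(t_0)-\alpha$. The limits in Lemma S2 give equality in all three bounds on the tail functions. This proves the size formulas.

Next, $H(t)\ge\{G(t)-\beta\}_+$, with equality when $J=1$. Writing $s=G(t_0)$, we obtain
$$
\alpha\ge(s-\beta)_++\beta s=\max\{\beta s,\ (1+\beta)s-\beta\},
$$
again with equality when $J=1$. This is the first inequality. The function $\alpha/\beta$ decreases in $\beta$, the function $(\alpha+\beta)/(1+\beta)$ increases, and both equal $\sqrt\alpha$ at $\beta=\sqrt\alpha$. This gives the second. ∎

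*Proof of Proposition 1.* By Šidák's inequality and inclusion–exclusion,
$$
\mathbb P(|\tilde T_\emptyset|>t,\ |\tilde T_{[J]}|>t)\ge G(t)^2 .
$$
Let $m_N$ be the larger of the two observed absolute studentized statistics. The observed test statistic is at most $m_N$, and each permuted statistic is at least the smaller of its two candidates. Lemma S1(2) therefore gives $p\ge G(m_N)^2-o_{\mathbb P}(1)$. With $c=G^{-1}(\sqrt\alpha)$, Lemma S1(1) and Šidák's inequality give
$$
\limsup_N\mathbb P(p\le\alpha)\le\mathbb P\{\max(|T_{*,\emptyset}|,|T_{*,[J]}|)\ge c\}\le1-(1-\sqrt\alpha)^2 . \qquad∎
$$

*Proof of Theorem 2.* We first prove the upper bounds. Write $V_{\mathrm N}=V_{*,\emptyset}$, and define $\theta\in(0,\pi/2]$ by $\sin\theta=\sigma/V_{\mathrm N}^{1/2}$. Since $\|b\|^2\le V_{\mathrm N}-\sigma^2$, Anderson's inequality, applied given $D$, yields
$$
\mathbb P(|T_{*,\emptyset}|>t,\ \|D\|^2<a)\le\Psi(\theta,t).
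$$
Note that $R=e_0^2/e_1+e_1^2/e_0$. The Cauchy–Schwarz inequality gives
$$
\sigma^2\le(e_0\nu_1+e_1\nu_0)^2\le R\tilde\sigma^2,
$$
$$
\|g\|^2=\|b-\Delta\delta\|^2\le R(\|b\|^2+e_0e_1\|\delta\|^2)\le R(V_{\mathrm N}-\sigma^2).
$$
If $g=0$, then $\theta\le\tilde\theta=\pi/2$. Otherwise these inequalities give $\tan\theta\le R\tan\tilde\theta$. In either case,
$$
\theta-\tilde\theta\le\sup_{x>0}\arctan\frac{(R-1)x}{1+Rx^2}\le\frac{R-1}{2\sqrt R}.
$$
Now $F_{\mathrm L}(t)\le\Psi(\theta,t)+\beta G(t)$. Subtract (S3) at $t=\tilde t\ge t_0$ and apply Lemma S3 to obtain the stated bound.

When $e_1=1/2$, we have $R=1$, and the bound equals $\alpha$. In that case $\Delta=0$, so $T_{\mathrm F,[J]}$ is also independent of $D$, and the same argument covers $*=\mathrm F$.

Conversely, let $\Delta\ne0$. In (S1), take $\gamma_0=\gamma_1$ to be a unit vector, $\lambda_0=1$ and $\lambda_1=1+h$. For small $h$,
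$$
\delta=0,\quad \|b\|=\|g\|=1,\quad \sigma=1+e_0h,\quad \omega^2=e_0e_1h^2,\quad \tilde\sigma=1+e_1h+O(h^2).
$$
Every $T_{*,S}$ has variance $1-O(h^2)$, and $\tilde t$ lies in the compact interval $[t_0,G^{-1}(\alpha)]$. Hence, for both specifications,
$$
F_*(\tilde t)-\alpha=\Psi(\arctan\sigma,\tilde t)-\Psi(\arctan\tilde\sigma,\tilde t)+O(h^2).
$$
The two angles tend to $\pi/4$ and differ by $\Delta h/2+O(h^2)$. By Lemma S3, $\partial_\theta\Psi$ is bounded away from zero on the relevant compact set. The right side is thus positive for small $h$ with $\Delta h>0$. ∎

*Proof of Theorem 3.* Given balance, the limiting randomization tail is $\Psi(\tilde\theta,t)/(1-\beta)\ge H(t)/(1-\beta)$. The critical value is therefore at least $t_1$. By (S2), balanced allocations contribute at most $(1-\beta)G(t_1)$ to the rejection probability.

Given imbalance, the randomization limit is $\epsilon$, so the critical value is $G^{-1}(\alpha)$. These allocations contribute at most $\alpha\beta$ for $*=\mathrm L$. By (S2), they contribute at most $\alpha-H\{G^{-1}(\alpha)\}$ for $*=\mathrm F$. The limits in Lemma S2 attain all these bounds simultaneously.

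The lower bound follows from $t_1<\sqrt a$ and $H\le(1-\beta)G$. Finally, $G(t_1)\le\beta+H(t_1)=\beta+\alpha(1-\beta)$, with equality when $J=1$. Substitution gives the last claim. ∎

## S4. Proof of the result on variable selection

*Proof of Theorem 4.* Put $c=G^{-1}(\beta)$ and $E_S=\{S(D)=S\}$, and write $k=|S|$.

**Step 1: the critical value.** Given $E_S$, the variables $\epsilon$ and $D_j$, $j\notin S$, are independent and symmetric unimodal. Lemma S4 gives
$$
\mathbb P(|\tilde T_S|>t,\ E_S)\ge\beta^k\,G(t)\,\{G(t)-\beta\}_+^{J-k},
$$
with $0^0=1$. Summing over $S$ yields $\tilde F(t)\ge G(t)\max\{G(t),\beta\}^J$. Hence
$$
G(\tilde t)\le\min(\zeta,\alpha/\beta^J). \tag{S4}
$$

**Step 2: the interacted regression.** Šidák's inequality and the independence of the $D_j$ imply, for both specifications,
$$
\mathbb P(|T_{*,S}|>t,\ |D_j|<c\text{ for all }j\notin S)\le G(t)(1-\beta)^{J-k}. \tag{S5}
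$$
For $*=\mathrm L$, the event in (S5) is independent of $D_S$. Multiplying by $\beta^k$ and summing over $S$ gives $F_{\mathrm L}\le G$. With (S4), this proves the upper bound in part 1.

**Step 3: the analysis of covariance.** If $\beta\le\zeta$, then (S4) and (S5) with $S=\emptyset$ give
$$
1-F_{\mathrm F}(\tilde t)\ge(1-\zeta)(1-\beta)^J\ge(1-\zeta)^{J+1}.
$$

Suppose that $\beta>\zeta$. Put $\rho=\zeta/\beta<1$, $s=\alpha/\beta^J=\zeta\rho^J$ and $t=G^{-1}(s)$. Then $c<t\le\tilde t$, so it suffices to bound $F_{\mathrm F}(t)$.

If $\rho\le1/2$, summing (S5) over $S$ gives
$$
F_{\mathrm F}(t)\le2^Js\le\zeta\le1-(1-\zeta)^{J+1}.
$$

If $\rho>1/2$, we claim that every $S$ satisfies
$$
\mathbb P(|T_{\mathrm F,S}|\le t,\ E_S)\ge(1-\zeta)(\beta-\zeta)^k(1-\beta)^{J-k}. \tag{S6}
$$
By (S5), the left side is at least $(\beta^k-s)(1-\beta)^{J-k}$. Since $s\le\zeta$, this proves (S6) for $k=0,1$.

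For $k\ge2$, intersect $E_S$ with the event that $|\epsilon|,|D_1|,\dots,|D_J|$ are all at most $t$. The intersection depends only on these absolute values and has probability $(1-s)(\beta-s)^k(1-\beta)^{J-k}$. On it, given the absolute values, $T_{\mathrm F,S}$ is a weighted sum of independent uniform signs with variance at most $t^2$. By the Keller–Klein inequality, the left side of (S6) is at least
$$
\tfrac12(1-s)(\beta-s)^k(1-\beta)^{J-k}.
$$
Moreover,
$$
\frac{\beta-s}{\beta-\zeta}=\frac{1-\rho^{J+1}}{1-\rho}\ge1+\rho>\frac32,
$$
and $(3/2)^k>2$. This proves (S6). Summing it over $S$ gives $1-F_{\mathrm F}(t)\ge(1-\zeta)^{J+1}$.

**Step 4: the lower bounds.** For the limits in Lemma S2, splitting on the first unselected covariate gives the randomization tail
$$
\{G(t)-\beta\}_+(1+\beta+\dots+\beta^{J-1})+\beta^JG(t).
$$
The critical value is thus $G^{-1}(\ell)$. The sampling limit for $*=\mathrm L$ is $\epsilon$, so $\operatorname{Size}_{\mathrm L}\ge\ell$. When $\beta\ge\zeta$, we have $\ell=\alpha/\beta^J\le\zeta$, which matches the upper bound.

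When $\beta\le\zeta$, we have $\ell\ge\beta$, so the critical value is at most $c$. For $*=\mathrm F$, the limiting test then rejects almost surely whenever $S(D)\ne\emptyset$. Given $S(D)=\emptyset$, it rejects with probability $\ell$. This proves the lower bound in part 2. At $\beta=\zeta$ we have $\ell=\zeta$, and both pairs of bounds meet. ∎

## S5. Proof of the result on prepivoting

*Proof of Theorem 5.* Let $k_{\mathrm N}$ and $k_*$ be the probability limits of $\hat k_{\mathrm N}$ and $\hat k_*$. Define nonnegative constants by
$$
\bar\sigma^2=\sigma^2+\omega^2,\qquad \bar b^2=\|b\|^2+e_0e_1\|\delta\|^2,
$$
$$
d_{\mathrm L}=\bar d_{\mathrm L}=0,\qquad d_{\mathrm F}^2=\Delta^2\|\delta\|^2,\qquad \bar d_{\mathrm F}^2=(\Delta^2+e_0e_1)\|\delta\|^2 .
$$
By Lemma S1(1), the tail function of $B$ converges to $F$, and $\hat K$ converges uniformly in probability to $K$, where
$$
\begin{aligned}
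F(t)&=(1-\beta)Q(\sigma,\|b\|;tk_{\mathrm N})+\beta Q'(\sigma,d_*;tk_*),\\
K(t)&=(1-\beta)Q(\bar\sigma,\bar b;tk_{\mathrm N})+\beta Q'(\bar\sigma,\bar d_*;tk_*).
\end{aligned}
$$
Both functions are continuous and strictly decreasing, and they coincide when $\omega=0$ and $\delta=0$. By Lemma S1(2), the randomization distribution of $1-\hat K(B)$ is therefore asymptotically uniform. Hence $p=K(B)+o_{\mathbb P}(1)$, and
$$
\mathbb P(p\le\alpha)\to F\{K^{-1}(\alpha)\}. \tag{S7}
$$

**Part 1.** By Anderson's inequality, $Q(x,y;t)$ and $Q'(x,y;t)$ are nondecreasing in $y\ge0$. They are also nondecreasing in $x\ge0$ whenever the corresponding truncated variable is symmetric unimodal.

The density of $\mathcal L$ is proportional to $\varphi(v)\mathbb P(\chi^2_{J-1}<a-v^2)$, with $\chi_0^2=0$. So $\mathcal L$ is symmetric unimodal, and the first term of $K$ is at least that of $F$. For $*=\mathrm L$, the second terms are normal tails and are ordered in the same way.

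For $*=\mathrm F$ and $J\ge3$, write $\mathcal L'$ as the product of a radius and the first coordinate of an independent uniform point on the unit sphere. That coordinate has density proportional to $(1-v^2)^{(J-3)/2}$ on $(-1,1)$, which is nonincreasing in $|v|$. Scale mixtures preserve symmetric unimodality, so the second terms are again ordered. In all these cases $F\le K$, and (S7) is at most $\alpha$.

**Part 3.** Write $\bar\sigma\epsilon$ in law as $\sigma\epsilon+\omega\epsilon'$, with $\epsilon'$ an independent standard normal. With conditional probability $1/2$, $\epsilon'$ has the same sign as $\sigma\epsilon+d_{\mathrm F}\mathcal L'$. Therefore
$$
Q'(\bar\sigma,\bar d_{\mathrm F};t)\ge Q'(\bar\sigma,d_{\mathrm F};t)\ge\tfrac12Q'(\sigma,d_{\mathrm F};t).
$$
Thus $F\le2K$, and (S7) is at most $2\alpha$.

**Part 2.** We first show that, for $J\le2$, there are $t>0$ and $C>0$ such that
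$$
Q'(0,1;t)-Q'(\omega,1;t)\ge C\omega^2\quad\text{for all small }\omega>0. \tag{S8}
$$

For $J=1$, take $t=\sqrt a$, so that $Q'(0,1;t)=1$. When $\omega<t$, the left side of (S8) is at least $\mathbb P(t<\mathcal L'<t+\omega)\,\mathbb P(-2<\epsilon<-1)$. This is of exact order $\omega$.

For $J=2$, take any $t\in(0,\sqrt a)$. On this interval, $\mathcal L'$ has the smooth density
$$
f(v)=\beta^{-1}\varphi(\sqrt a)\exp(y^2/2)\,G(y),\qquad y=(a-v^2)^{1/2}.
$$
Mills' inequality $yG(y)<2\varphi(y)$ shows that $\exp(y^2/2)G(y)$ has negative derivative, so $f'(t)>0$. A second-order Taylor expansion of the distribution function of $\mathcal L'$ gives
$$
\mathbb P(|\omega\epsilon+\mathcal L'|\le t)=\mathbb P(|\mathcal L'|\le t)+\omega^2f'(t)+o(\omega^2).
$$
This proves (S8).

Any values of $(e_1,b,\delta,\sigma,\omega)$ with $\sigma>0$ are realized in (S1) by
$$
\gamma_1=b+e_1\delta,\quad\gamma_0=b-e_0\delta,\quad
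\lambda_1=\sigma+\omega\sqrt{e_1/e_0},\quad\lambda_0=\sigma-\omega\sqrt{e_0/e_1}.
$$
Fix $\omega>0$ and a unit vector $\delta$, set $\sigma=e_1$, and let $e_1\to0$.

For the unstudentized version, take $b=0$. Then, for $t>0$,
$$
F(t)\to\beta Q'(0,1;t),\qquad K(t)\to(1-\beta)G(t/\omega)+\beta Q'(\omega,1;t). \tag{S9}
$$
Since $G(t/\omega)=o(\omega^2)$, (S8) shows that the first limit exceeds the second for small $\omega$.

For the studentized version, take $b=\delta/e_1$ and $t'=t/(1+\omega^2)^{1/2}$. The first terms of $F(t')$ and $K(t')$ both tend to $(1-\beta)\mathbb P(|\mathcal L|>t')$, and $k_{\mathrm F}\to(1+\omega^2)^{1/2}$. Thus $F(t')-K(t')$ tends to $\beta$ times the left side of (S8).

In either version, a sufficiently small fixed $e_1$ gives a population and a point $v>0$ with $K(v)<F(v)$. Choose $\alpha$ strictly between these values. Then $K^{-1}(\alpha)<v$, and the limit in (S7) is at least $F(v)>\alpha$.

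**The final assertions.** Let $J=1$ and $c=\sqrt a$, so that $\beta=G(c)$. By (S7) and (S9) at $t=c$, the unstudentized version has size at least $\beta$ whenever
$$
\alpha>\kappa:=(1-\beta)G(c/\omega)+\beta Q'(\omega,1;c).
$$

Take $\omega=1/2$ and let $c\to\infty$. Then $G(2c)/G(c)\to0$. Also $|\mathcal L'|-c\to0$ in probability, so $Q'(1/2,1;c)\to1/2$. Hence $\kappa/\beta\to1/2$. With $\alpha=(1+1/c)\kappa$, the ratio $\beta/\alpha$ tends to $2$, which matches part 3.

Finally, take $\beta=0.06$ and $\omega=0.6$. Then $c\approx1.8808$, $G(c/\omega)<0.002$ and $\mathbb E(|\mathcal L'|-c)=2\varphi(c)/\beta-c<0.39$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives
$$
Q'(\omega,1;c)\le\mathbb E\,\Phi\{(|\mathcal L'|-c)/\omega\}+\Phi(-2c/\omega)\le\Phi(0.65)+\Phi(-6)<0.75 .
$$
Therefore $\kappa<0.047$, and the size at $\alpha=0.05$ is at least $0.06$. ∎
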